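# A Short Proof of the Mean–Variance Theorem for Prediction-Powered Data Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A small randomized trial can gain precision from a large observational study, even a confounded one. Jung and Yang (2026) achieve this with a two-weight estimator, AIPW-Fusion. Their main theorem says that it is unbiased and that its variance separates into one quadratic for each weight. We prove this theorem in a few lines, with no auxiliary lemma, by averaging over the treatment assignments while everything else stays fixed. One weight acts only on the assignment noise and the other only on what remains, so unbiasedness and separation come from the same step. We also give self-contained proofs of their confidence-interval theorem and their risk identity for conditional effects.

**Contents.** 1 Introduction · 2 Background and Setting · 3 Fusion for the ATE · 4 Fusion for the CATE · 5 Conclusion · A Proofs · B The Sample-Size Condition

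## 1 Introduction

A randomized controlled trial (RCT) protects against confounding, while an observational study (OBS) usually offers far more units. This note explains why one way of combining them keeps the first advantage and uses the second.

OBS predictions can enter a trial estimate of the average treatment effect (ATE) in two places. They can serve as regressions in the augmented inverse probability weighted (AIPW) score (Robins et al., 1994; Gagnon-Bartsch et al., 2023; De Bartolomeis et al., 2025). They can also serve as a control variate, as in prediction-powered inference (PPI; Angelopoulos et al., 2023a,b). Jung and Yang (2026), henceforth JY, use both, with weights $\lambda$ and $\omega$. Their main result, Theorem 1, gives the mean, the variance, and the optimal weights. Their Theorems 2 and 3 add confidence intervals and treat the conditional ATE (CATE).

We keep JY's theorem numbers and contribute the following.

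1. **A one-step proof of Theorem 1.** The estimator is assignment noise, which involves only $\lambda$, plus a PPI estimator for the individual effects, which involves only $\omega$. This split gives the mean and the separation together (Sec. 3.1).
2. **An elementary proof of Theorem 2**, which needs neither the true density ratio nor a triangular-array central limit theorem (Sec. 3.2).
3. **A single proof of Theorem 3** for both CATE learners (Sec. 4).

JY's proofs are already brief, so the saving lies in steps and prerequisites more than in length. We do not revisit their Theorems 4 and 5, on grid selection and sieves.

Section 2 fixes the setting, Sections 3 and 4 state the results, and Appendix A proves them.

### 1.1 Related Work

**ATE fusion.** The only earlier proof of Theorem 1 that we know is JY's. It first shows, arm by arm, that the conditional mean of the score given the covariates is the CATE. It then uses this lemma twice: once for unbiasedness, and once to remove a cross term from the variance. Table 1 compares the two routes. Mezger et al. (2026) give a related variance decomposition for risk ratios, without the PPI term.

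*Table 1: Steps in the two sets of proofs.*

| Task | JY | This note |
|---|---|---|
| Unbiasedness | Conditional-mean lemma, through the CATE | Set the treatment equal to its propensity |
| Separation of $\lambda$ and $\omega$ | Joint expansion and a covariance identity | Follows from the same step |
| Estimated ratio | Comparison with the exact-ratio estimator | Special case of Thm. 1 |
| Normal limit | Lyapunov's theorem for arrays | One Taylor bound |
| CATE risks | One argument for each learner | One argument for both |

**Design-based inference.** Our tools are classical, and only their application to JY's estimator is new. Averaging over assignments with the outcomes held fixed is the method of Horvitz and Thompson (1952). Aronow and Middleton (2013) apply it to regression-adjusted estimators. Gagnon-Bartsch et al. (2023, Sec. 2.2) write the AIPW score as a weighted residual and show that it is unbiased for the individual effect. Ding et al. (2017) split a variance into assignment and sampling parts.

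**Two-phase limits.** JY apply Lyapunov's theorem to four sample averages. Two of these average functions that were fitted on the other two samples, and the conditioning needed to combine them is left implicit. We write it out, following the two-phase argument of Chen and Rao (2007). The Taylor bound is the one in the textbook proof of the central limit theorem (Durrett, 2019, Ch. 3).

## 2 Background and Setting

A unit consists of covariates $X$, a treatment $A\in\{0,1\}$, and an outcome $Y$, with potential outcomes $Y(0)$ and $Y(1)$. Subscripts $R$ and $O$ refer to the RCT and the OBS. Each source $S$ supplies nuisance, tuning, and evaluation samples. A regression $\hat\mu_S(x,a)$ is fitted on the nuisance sample of source $S$ and may be arbitrarily wrong. Table 2 lists the notation.

For a measurable $q(x,a)$, write $q_a\triangleq q(X,a)$. Its AIPW score is

$$
\varphi(q)\triangleq q_1-q_0+\frac{A}{e}(Y-q_1)-\frac{1-A}{1-e}(Y-q_0). \tag{1}
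$$

*Table 2: Notation. Functions of the covariates are evaluated at $X$.*

| Symbol | Meaning |
|---|---|
| $T\triangleq Y(1)-Y(0)$ | individual effect |
| $\theta_0\triangleq\mathbb E_R[T]$; $\tau_0\triangleq\mathbb E_R[T\mid X]$ | ATE; CATE |
| $e\triangleq P_R(A=1\mid X)$ | trial propensity |
| $\hat g\triangleq\hat\mu_O(\cdot,1)-\hat\mu_O(\cdot,0)$ | effect predicted from the OBS |
| $\hat\mu_\lambda\triangleq(1-\lambda)\hat\mu_R+\lambda\hat\mu_O$ | blend of the two fits |
| $Z^\lambda\triangleq\varphi(\hat\mu_\lambda)$; $\Delta\triangleq Z^1-Z^0$ | scores, with $Z^\lambda=Z^0+\lambda\Delta$ |
| $\mathrm{imb}(r)\triangleq\mathbb E_O[r\hat g]-\mathbb E_R[\hat g]$ | imbalance of a weight $r$ |
| $\mathbb P_{R,n}$, $\mathbb P_{O,N}$ | means over evaluation samples of sizes $n$, $N$ |
| $\mathbb P_R^{\rm nuis}$, $\mathbb P_O^{\rm nuis}$ | means over nuisance samples of sizes $n_{\rm nuis}$, $N_{\rm nuis}$ |
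| $\mathbb P_R^{\rm tune}$, $\mathbb P_O^{\rm tune}$ | means over tuning samples |

The following assumptions are JY's and hold throughout. As in their paper, every moment that appears in a statement is assumed finite.

**Assumption 1 (Trial identification).** In the trial, $Y=Y(A)$, the treatment is independent of $(Y(0),Y(1))$ given $X$, and the known propensity $e$ stays away from $0$ and $1$.

**Assumption 2 (Sample separation).** Each of the six samples is i.i.d. from its source, and the samples are independent of one another.

**Assumption 3 (Covariate domains).** The density $r_0\triangleq dP_R^X/dP_O^X$ exists. Equal covariate laws correspond to $r_0\equiv1$.

Nothing is assumed about treatment assignment in the OBS.

## 3 Fusion for the ATE

We first treat fixed weights, and then weights estimated from the data.

### 3.1 Mean, Variance, and Optimal Weights

**Definition 1 (AIPW-Fusion; JY).** For a function $r\ge0$ of the covariates and real $\lambda,\omega$,

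$$
\hat\theta_r(\lambda,\omega)\triangleq\mathbb P_{R,n}Z^\lambda+\omega\{\mathbb P_{O,N}(r\hat g)-\mathbb P_{R,n}\hat g\}. \tag{2}
$$

**Theorem 1 (Mean and variance).** Fix $r,\lambda,\omega$ and condition on the fitted regressions. Then

$$
\mathbb E[\hat\theta_r(\lambda,\omega)]=\theta_0+\omega\,\mathrm{imb}(r), \tag{3}
$$

which equals $\theta_0$ when $r=r_0$. Put

$$
\begin{aligned}
\mathsf A&\triangleq\operatorname{Var}_R(\Delta), & \mathsf C&\triangleq\operatorname{Cov}_R(Z^0,\Delta),\\
\mathsf B&\triangleq\operatorname{Var}_R(\hat g)+\tfrac nN\operatorname{Var}_O(r\hat g), & \mathsf D&\triangleq\operatorname{Cov}_R(Z^0,\hat g).
\end{aligned}
$$

When these and $\operatorname{Var}_R(Z^0)$ are finite, $\widetilde V(\lambda,\omega)\triangleq n\operatorname{Var}\{\hat\theta_r(\lambda,\omega)\}$ satisfies

$$
\widetilde V(\lambda,\omega)=\operatorname{Var}_R(Z^0)+(\mathsf A\lambda^2+2\mathsf C\lambda)+(\mathsf B\omega^2-2\mathsf D\omega). \tag{4}
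$$

For $\mathsf A,\mathsf B>0$, the only minimizer is $(\lambda^\star,\omega^\star)=(-\mathsf C/\mathsf A,\ \mathsf D/\mathsf B)$. There the two brackets equal $-\mathsf C^2/\mathsf A$ and $-\mathsf D^2/\mathsf B$.

The case $r=r_0$ is JY's Theorem 1 with its corollary, and Eq. (3) for general $r$ is their Proposition 1. The proof adds and subtracts the unobserved sample mean of $T$:

$$
\hat\theta_r(\lambda,\omega)=\underbrace{\mathbb P_{R,n}(Z^\lambda-T)}_{\text{assignment noise: no }\omega}+\underbrace{\mathbb P_{R,n}T+\omega\{\mathbb P_{O,N}(r\hat g)-\mathbb P_{R,n}\hat g\}}_{\text{PPI for }T\text{: no }\lambda}. \tag{5}
$$

The first term averages to zero over the trial's assignments, and the second does not involve them.

**Remark 1 (Dependent assignments).** The split also applies when i.i.d. trial units are assigned jointly, as in complete randomization. It requires only that each unit be treated with probability $e$, given the fits, the OBS, and all covariates and potential outcomes. The second term of Eq. (5) has the same law under every such design. Hence Eq. (3) and $\omega^\star$ are unchanged, and only $\lambda^\star$ can depend on the design.

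### 3.2 Calibration and Confidence Intervals

Let $\hat r$ be fitted on the nuisance samples. We call it *calibrated* if

$$
\mathbb P_O^{\rm nuis}(\hat r\hat g)=\mathbb P_R^{\rm nuis}(\hat g). \tag{6}
$$

JY obtain Eq. (6) by entropy balancing (Hainmueller, 2012) with $\hat g$ as a feature. Let $(\hat\lambda,\hat\omega)$ be any weights computed from the nuisance and tuning samples, such as those of JY's Algorithm 1. Write $\hat\theta\triangleq\hat\theta_{\hat r}(\hat\lambda,\hat\omega)$ and

$$
\psi_R\triangleq Z^{\hat\lambda}-\hat\omega\hat g,\qquad \psi_O\triangleq\hat\omega\hat r\hat g,\qquad V_n\triangleq\frac{\operatorname{Var}_R(\psi_R)}{n}+\frac{\operatorname{Var}_O(\psi_O)}{N}.
$$

Let $\hat V$ be $V_n$ with unbiased evaluation-sample variances in place of the population ones. Finally, set

$$
\hat V_{\rm cal}\triangleq\frac{\hat\omega^2\hat{\mathsf B}_{\rm cal}}{n},\qquad \hat{\mathsf B}_{\rm cal}\triangleq n\left\{\frac{\widehat{\operatorname{Var}}{}_R^{\rm nuis}(\hat g)}{n_{\rm nuis}}+\frac{\widehat{\operatorname{Var}}{}_O^{\rm nuis}(\hat r\hat g)}{N_{\rm nuis}}\right\}.
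$$

**Assumption 4 (Conditions for coverage).** There are fixed $\bar\omega,\bar g,\bar r$ such that the following hold as $n\to\infty$.

- (i) The ratios $n/N$, $n/n_{\rm nuis}$, and $n/N_{\rm nuis}$ are bounded.
- (ii) We have $\hat\omega\to_p\bar\omega$, $\mathbb E_R[(\hat g-\bar g)^2]\to_p0$, and $(\mathbb P_O^{\rm nuis}-\mathbb E_O)(\hat r\hat g-\bar r\bar g)=o_p(N_{\rm nuis}^{-1/2})$.
- (iii) For some $p>2$, the $p$-th absolute moments of $\psi_R,\bar g$ under $P_R$ and of $\psi_O,\bar r\bar g$ under $P_O$ are bounded in probability.
- (iv) With $V_{\rm cal}\triangleq\bar\omega^2\{\operatorname{Var}_R(\bar g)/n_{\rm nuis}+\operatorname{Var}_O(\bar r\bar g)/N_{\rm nuis}\}$, we have $n(V_n+V_{\rm cal})\to_p\sigma^2>0$ and $(\hat V+\hat V_{\rm cal})/(V_n+V_{\rm cal})\to_p1$.

These are JY's conditions, except that they state (i) as convergence of $n/N$, $n_{\rm nuis}/n$, and $N_{\rm nuis}/N$. Their proof treats the last two limits as positive when it uses $\mathrm{imb}(\hat r)=O_p(n^{-1/2})$, and so do we. Appendix B shows that the coverage claim can fail if zero limits are allowed.

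**Theorem 2 (Confidence interval).**

- (i) (Mean.) Conditionally on the nuisance and tuning samples, $\mathbb E[\hat\theta]=\theta_0+\hat\omega\,\mathrm{imb}(\hat r)$ and $\mathbb E[\hat V]=\operatorname{Var}(\hat\theta)=V_n$.
- (ii) (Coverage.) If $\hat r$ is calibrated and Assumption 4 holds, then

$$
P\left\{|\hat\theta-\theta_0|\le z_{1-\alpha/2}(\hat V+\hat V_{\rm cal})^{1/2}\right\}\to1-\alpha.
$$

## 4 Fusion for the CATE

The same averaging handles JY's versions of the DR-learner (Kennedy, 2023) and the $R$-learner (Nie and Wager, 2021).

**Definition 2 (Fusion risks; JY).** Let $m_\lambda\triangleq e\hat\mu_\lambda(\cdot,1)+(1-e)\hat\mu_\lambda(\cdot,0)$. DR-Fusion uses $(\kappa,Z)=(1,Z^\lambda)$, and R-Fusion uses

$$
(\kappa,Z)=\left(\frac{(A-e)^2}{e(1-e)},\ \frac{Y-m_\lambda}{A-e}\right).
$$

In either case, the empirical risk of $t\in L^2(P_R^X)$ is

$$
\widehat{\mathcal R}(t)\triangleq\mathbb P_R^{\rm tune}[\kappa(Z-t)^2]+\omega\,\mathbb P_O^{\rm tune}[r(\hat g-t)^2]-\omega\,\mathbb P_R^{\rm tune}[\kappa(\hat g-t)^2].
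$$

**Theorem 3 (CATE targets).** Fix $r,\lambda,\omega,t$ and condition on the fitted regressions. For both learners,

$$
\mathbb E[\widehat{\mathcal R}(t)]=\mathbb E_R[\kappa(Z-\tau_0)^2]+\mathbb E_R[(t-\tau_0)^2]+\omega\,\mathbb E_O[(r-r_0)(\hat g-t)^2]. \tag{7}
$$

Thus, for $r=r_0$, the expected risk and $\mathbb E_R[(t-\tau_0)^2]$ have the same minimizers over any class.

One argument suffices because $\kappa Z$ is an AIPW score for both learners.

## 5 Conclusion

The weights of AIPW-Fusion can be optimized separately because they act on different sources of randomness. The weight $\lambda$ controls the noise from which units are treated, and $\omega$ controls the noise from which units are sampled. Eq. (5) exhibits the two sources, and Theorem 1 follows by taking its mean and variance.

## References

- Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., and Zrnic, T. (2023a). Prediction-powered inference. *Science* 382, 669–674.
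- Angelopoulos, A. N., Duchi, J. C., and Zrnic, T. (2023b). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.
- Aronow, P. M., and Middleton, J. A. (2013). A class of unbiased estimators of the average treatment effect in randomized experiments. *Journal of Causal Inference* 1, 135–154.
- Chen, J., and Rao, J. N. K. (2007). Asymptotic normality under two-phase sampling designs. *Statistica Sinica* 17, 1047–1064.
- De Bartolomeis, P., Abad, J., Wang, G., Donhauser, K., Duch, R. M., Yang, F., and Dahabreh, I. J. (2025). Efficient randomized experiments using foundation models. arXiv:2502.04262.
- Ding, P., Li, X., and Miratrix, L. W. (2017). Bridging finite and super population causal inference. arXiv:1702.08615.
- Durrett, R. (2019). *Probability: Theory and Examples*, 5th ed. Cambridge University Press.
- Gagnon-Bartsch, J. A., Sales, A. C., Wu, E., Botelho, A. F., Erickson, J. A., Miratrix, L. W., and Heffernan, N. T. (2023). Precise unbiased estimation in randomized experiments using auxiliary observational data. *Journal of Causal Inference* 11. arXiv:2105.03529.
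- Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis* 20, 25–46.
- Horvitz, D. G., and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association* 47, 663–685.
- Jung, Y., and Yang, S. (2026). Prediction-powered data fusion for treatment effect estimation. arXiv:2610.12332.
- Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics* 17, 3008–3049.
- Mezger, V., Krüger, N., and Hahn, G. (2026). Integration of external predictions for efficient estimation of the risk ratio. arXiv:2610.00769.
- Nie, X., and Wager, S. (2021). Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika* 108, 299–319.
- Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89, 846–866.

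## A Proofs

**Thm. 1.** Let $\mathcal U$ be the $\sigma$-field generated by the OBS evaluation sample and the triples $(X,Y(0),Y(1))$ of the trial evaluation units. By Assumptions 1 and 2, each of these units has $\mathbb E[A\mid\mathcal U]=e$ and

$$
\varphi(q)=q_1-q_0+\frac Ae\{Y(1)-q_1\}-\frac{1-A}{1-e}\{Y(0)-q_0\}.
$$

This is affine in $A$, so its mean given $\mathcal U$ is its value at $A=e$, which is $T$.

Hence the first term of Eq. (5) has mean zero given $\mathcal U$, while the second is $\mathcal U$-measurable. Taking means gives Eq. (3), and $\mathrm{imb}(r_0)=0$ by the definition of $r_0$.

For the same reason, the variances of the two terms add. They are finite because $T=\mathbb E[Z^0\mid\mathcal U]$ is square integrable. So $\widetilde V$ is a function of $\lambda$ plus a function of $\omega$, and it is determined by its values on the two axes:

$$
\begin{aligned}
\widetilde V(\lambda,0)&=\operatorname{Var}_R(Z^0+\lambda\Delta)=\operatorname{Var}_R(Z^0)+\mathsf A\lambda^2+2\mathsf C\lambda,\\
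\widetilde V(0,\omega)&=\operatorname{Var}_R(Z^0-\omega\hat g)+\tfrac nN\operatorname{Var}_O(\omega r\hat g)=\operatorname{Var}_R(Z^0)+\mathsf B\omega^2-2\mathsf D\omega.
\end{aligned}
$$

This gives Eq. (4). For $\mathsf A,\mathsf B>0$, each parabola is minimized only at its vertex. ∎

**Thm. 2.** Let $\mathcal G$ be the $\sigma$-field generated by the nuisance and tuning samples. Given $\mathcal G$, the estimator $\hat\theta=\mathbb P_{R,n}\psi_R+\mathbb P_{O,N}\psi_O$ is a sum of two independent sample means. Item (i) follows from Eq. (3) and the unbiasedness of sample variances. We turn to item (ii).

*Decomposition.* By Eq. (6),

$$
\mathrm{imb}(\hat r)=(\mathbb P_R^{\rm nuis}-\mathbb E_R)\hat g-(\mathbb P_O^{\rm nuis}-\mathbb E_O)(\hat r\hat g).
$$

The OBS nuisance sample determines $\hat g$. Given that sample, $(\mathbb P_R^{\rm nuis}-\mathbb E_R)(\hat g-\bar g)$ has mean zero and variance at most $\mathbb E_R[(\hat g-\bar g)^2]/n_{\rm nuis}=o_p(1/n)$. Item (i), Chebyshev's inequality, and Assumption 4(i)–(iii) therefore give $\sqrt n(\hat\theta-\theta_0)=W+M+o_p(1)$, where

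$$
\begin{aligned}
W&\triangleq\sqrt n\,\{(\mathbb P_{R,n}-\mathbb E_R)\psi_R+(\mathbb P_{O,N}-\mathbb E_O)\psi_O\},\\
M&\triangleq\sqrt n\,\bar\omega\,\{(\mathbb P_R^{\rm nuis}-\mathbb E_R)\bar g-(\mathbb P_O^{\rm nuis}-\mathbb E_O)(\bar r\bar g)\}.
\end{aligned}
$$

*Taylor bound.* We may take $p\le3$. Then $|\exp(ix)-1-ix+x^2/2|\le|x|^p$ for real $x$, and $|\exp(-y)-1+y|\le y^{p/2}$ for $y\ge0$. So if $\xi$ has mean zero and variance $v$, both $\mathbb E\exp(is\xi)$ and $\exp(-s^2v/2)$ lie within $|s|^p\,\mathbb E|\xi|^p$ of $1-s^2v/2$.

Let $\bar\xi$ be the mean of $m$ independent copies of $\xi$, and take $s=u\sqrt n/m$ for a fixed real $u$. Since $|a^m-b^m|\le m|a-b|$ on the unit disc,

$$
\left|\mathbb E\exp(iu\sqrt n\,\bar\xi)-\exp\left(-\frac{u^2nv}{2m}\right)\right|\le2|u|^p\,(n/m)^{p-1}\,n^{1-p/2}\,\mathbb E|\xi|^p. \tag{8}
$$

*Limit.* Apply Eq. (8) to the two independent means in $M$ and, given $\mathcal G$, to the two in $W$. By Assumption 4(i) and (iii),

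$$
\mathbb E\exp(iuM)=\exp(-u^2nV_{\rm cal}/2)+o(1),\qquad \mathbb E[\exp(iuW)\mid\mathcal G]=\exp(-u^2nV_n/2)+o_p(1).
$$

By Assumption 4(iv), $nV_n=\sigma^2-nV_{\rm cal}+o_p(1)$, where $nV_{\rm cal}$ is nonrandom and bounded. Since $M$ is $\mathcal G$-measurable, bounded convergence gives

$$
\begin{aligned}
\mathbb E\exp\{iu(W+M)\}&=\mathbb E\big[\exp(iuM)\,\mathbb E[\exp(iuW)\mid\mathcal G]\big]\\
&=\exp\{-u^2(\sigma^2-nV_{\rm cal})/2\}\,\mathbb E\exp(iuM)+o(1)\ \to\ \exp(-u^2\sigma^2/2).
\end{aligned}
$$

Thus $\sqrt n(\hat\theta-\theta_0)$ converges in law to $\mathcal N(0,\sigma^2)$. Assumption 4(iv) also gives $n(\hat V+\hat V_{\rm cal})\to_p\sigma^2$, and Slutsky's lemma yields the coverage.

When the covariate laws agree and one sets $\hat r\equiv1$ without calibrating, the imbalance is exactly zero. The same proof then applies with $M=V_{\rm cal}=\hat V_{\rm cal}=0$. ∎

**Thm. 3.** For R-Fusion, checking $A=0$ and $A=1$ shows that

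$$
\kappa=\frac Ae(1-e)+\frac{1-A}{1-e}\,e,\qquad \kappa Z=\varphi(q)\ \text{ with } q_0=q_1=m_\lambda.
$$

Setting $A=e$ as in the proof of Thm. 1, we see that for both learners $\kappa$ and $\kappa Z$ have means $1$ and $T$ given $(X,Y(0),Y(1))$. Their means given $X$ are therefore $1$ and $\tau_0$. Hence

$$
\kappa(Z-t)^2-\kappa(Z-\tau_0)^2=\kappa(\tau_0-t)^2+2(\kappa Z-\kappa\tau_0)(\tau_0-t)
$$

has mean $\mathbb E_R[(t-\tau_0)^2]$. Likewise, $\mathbb E_R[\kappa(\hat g-t)^2]=\mathbb E_R[(\hat g-t)^2]=\mathbb E_O[r_0(\hat g-t)^2]$. Substituting both into Definition 2 gives Eq. (7). ∎

## B The Sample-Size Condition

This example plays no part in the proofs. It shows that coverage can fail when $N_{\rm nuis}/N\to0$.

Let $X$ be uniform on $[-1,1]$ in both sources, with $Y(a)=aX$ and $e=1/2$. Let the OBS nuisance sample have two units, with covariates $x_+$ and $x_-$, and let the other five samples have size $n$. With $\delta\triangleq n^{-1/2}\log n$, put

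$$
\hat g(x_\pm)=\pm\delta,\qquad \hat r(x_\pm)=1\pm\delta^{-1}\mathbb P_R^{\rm nuis}X.
$$

Elsewhere, put $\hat g(x)=x$ and $\hat r(x)=1+n^{-1/4}x$. Take $\hat\mu_R(x,a)=ax$ and $\hat\mu_O(x,a)=a\hat g(x)$. The ratio $\hat r$ has OBS nuisance mean one and satisfies Eq. (6). It is positive with probability tending to one, and entropy balancing on $\hat g$ then leaves it unchanged.

JY's rule sets $\hat\omega=\hat{\mathsf D}/(\hat{\mathsf B}+\hat{\mathsf B}_{\rm cal})$ whenever this lies in $[0,1]$ and $\hat{\mathsf B}$ exceeds a fixed threshold, which we take below $2/3$. Here the tuning-sample estimates satisfy $\hat{\mathsf D}\to_p1/3$ and $\hat{\mathsf B}\to_p2/3$, while $\hat{\mathsf B}_{\rm cal}=\log^2n+O(1)$. Hence $\hat\omega\log^2n\to_p1/3$.

Assumption 4(ii)–(iv) holds with $\bar\omega=0$, $\bar g(x)=x$, $\bar r=0$, and $\sigma^2=1/3$. However, the drift $\hat\omega\,\mathrm{imb}(\hat r)=\hat\omega\,n^{-1/4}/3$ is of larger order than $n^{-1/2}$, so the coverage tends to zero.
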